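# Finite-Time Consensus as a Nash Equilibrium of a Dynamic Game: Stubbornness, Parity, and a Sharp Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion game of Niazi, Özgüler and Yıldız, each member of a network pays, over a fixed interval $[0,T]$, for disagreeing with its neighbors, for leaving its initial opinion, and for changing its opinion quickly. Their study concludes that stubborn members rule out a full consensus in finite time. We show that this fails on directed networks. In fact, some stubbornness is necessary for unequal opinions to coincide at time $T$ in the open-loop Nash equilibrium. The impossibility holds for all parameters on a graph exactly when the graph has no directed cycle of length three or more. We then characterize the games in which *every* initial profile ends in a full consensus. All members must have the same stubbornness $k>0$, and such games with $n\ge2$ members exist if and only if $n$ is odd. Their parameters must be exactly tuned, and they satisfy $T>2\pi/\sqrt{\bar w}$ and $kT^2\le(8\pi^2e^{-2}+o(1))\,n\,e^{-2\pi\sqrt n}$, where $\bar w$ is the average influence over ordered pairs of members. Paley tournaments show that both bounds are asymptotically sharp.

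## I. Introduction

Can a committee agree exactly by a deadline if each member is attached to the view it started with? Does it matter who listens to whom, or how many members there are? In models of opinion formation, attachment to an initial opinion is the standard explanation of lasting disagreement [3], [4], so one expects the first answer to be no.

Niazi, Özgüler and Yıldız [1] model opinion formation as a differential game of prescribed duration. They solve it explicitly for the complete graph with equal parameters and for a network with one leader. Unequal opinions never merge in finite time in either network, and the paper concludes that stubborn members prevent this in general. The sequel [2] treats several issues at once and likewise attributes the failure of full consensus to stubbornness. Other versions of the game are solved in [5]. We know of no earlier example of exact finite-time consensus from unequal opinions in the game of [1].

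Finite-time consensus has been studied for protocols whose update matrices a designer may change at each step. Graph conditions are given in [6], and symmetric gossip can finish in finitely many steps only when the number of agents is a power of two [7]. In the game considered here the weights are constant and each agent chooses its own trajectory.

We determine how far the impossibility in [1] extends. It holds on all undirected networks, and on all networks whose agents are all sufficiently stubborn. It fails on the directed triangle, and on complete graphs of odd order whose weights are arbitrarily close to equal. In these examples every initial profile reaches its exact average at the terminal time. We characterize all games in which every profile reaches a consensus. None has an even number of agents, however the individual parameters are chosen. We also prove a sharp lower bound on their duration.

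Section II describes the game and reduces consensus to a rank condition. Section III states the three theorems, Section IV gives numerical instances, and Section V concludes. The proofs are in the Appendix.

## II. The Game of Opinion Dynamics

Let $N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has stubbornness $k_i\ge0$ and gives weight $w_{ij}\ge0$ to agent $j\ne i$. The graph $G$ has an edge from $i$ to $j$ when $w_{ij}>0$. Starting from $x^i(0)=x_0^i\in[0,1]$, agent $i$ chooses an open-loop control $u^i=\dot x^i\in L^2[0,T]$ to minimize
$$
J^i=\frac12\int_0^T\Big(\sum_{j\ne i}w_{ij}(x^i-x^j)^2+k_i(x^i-x_0^i)^2+(u^i)^2\Big)dt. \tag{1}
$$
This is the game of [1].

Let $L$ be the Laplacian, with $L_{ij}=-w_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\neq i}w_{ij}$. Put $K=\operatorname{diag}[k_1,\dots,k_n]$ and $W=L+K$. By Gershgorin's theorem, the eigenvalues of $L$ and $W$ have nonnegative real parts. A prime denotes transpose, $\mathbf 1$ is the vector of ones, and $\mathrm i=\sqrt{-1}$.

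Each cost is strictly convex in the agent's own control. The Nash equilibria are therefore exactly the solutions of the Euler–Lagrange system
$$
\ddot{\mathbf x}=W\mathbf x-K\mathbf x_0,\qquad \mathbf x(0)=\mathbf x_0,\qquad \dot{\mathbf x}(T)=0. \tag{2}
$$
For $0<t\le T$, define the meromorphic functions
$$
f_t(z)=\frac1z\left(1-\frac{\cosh((T-t)\sqrt z)}{\cosh(T\sqrt z)}\right),\qquad g_t(z)=\frac1{f_t(z)}-z. \tag{3}
$$
Existence, uniqueness and a matrix formula for the equilibrium go back to [1], [2]. We need the following factored form, which does not assume that $W$ is diagonalizable.

**Proposition 1.** *The game has a unique open-loop Nash equilibrium, with trajectory $\mathbf x(t)=M_t\mathbf x_0$. For $0<t\le T$:*

*(i) The functions $f_t$ and $g_t$ are holomorphic and nonzero outside $(-\infty,0)$ and positive on $[0,\infty)$, and*
$$
M_t=f_t(W)\,\big(K+g_t(W)\big). \tag{4}
$$

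*(ii) $M_t$ is row stochastic, and $(M_t)_{ij}>0$ if and only if $j=i$ or $G$ has a path from $i$ to $j$.*

As in [1], a *full consensus* means $x^1(T)=\dots=x^n(T)$. We say that the game has a *nontrivial consensus* if some nonconstant $\mathbf x_0$ leads to a full consensus, and a *universal consensus* if every $\mathbf x_0$ does.

Since $M_T\mathbf 1=\mathbf 1$, profiles can be shifted and scaled into $[0,1]^n$. Hence there is a nontrivial consensus exactly when $K+g_T(W)$ is singular, and a universal consensus exactly when this matrix has rank one.

If $K=kI$, the eigenvalues of this matrix are $k+g_T(k+\mu)$, where $\mu$ runs over the eigenvalues of $L$. As $g_T(z)=z/(\cosh(T\sqrt z)-1)$, for $k>0$ such an eigenvalue vanishes exactly when
$$
\mu+k\cosh\big(T\sqrt{k+\mu}\big)=0. \tag{5}
$$
All our thresholds come from one branch of solutions of (5). For $a\ge\pi$, let $b\in(\pi,2\pi)$ solve
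$$
a\tanh(a/2)=-b\tan(b/2), \tag{6}
$$
and set
$$
\kappa=\frac{a^2}{2\cosh^2(a/2)}+\frac{b^2}{2\sinh^2(a/2)},\qquad \omega=2ab,\qquad \rho=\frac{a^2-b^2-\kappa}{\omega}. \tag{7}
$$

**Lemma 1.** *The number $b$ is unique, and $\rho$ increases strictly with $a$ from a negative value to $\infty$. Thus (7) defines continuous functions $\kappa(\rho)$ and $\omega(\rho)$ for $\rho\ge0$. The first decreases strictly to $0$, and the second increases strictly. With $T=1$:*

*(i) The numbers $\mu=\omega(\rho)(\rho\pm\mathrm i)$ solve (5) with $k=\kappa(\rho)$.*

*(ii) Let $k>0$, and let $\mu=r+\mathrm i\sigma$ solve (5) with $r\ge0$. Then $\mu$ is a simple zero of $k+g_1(k+\cdot)$, and $k=\kappa(\rho_0)$ for a unique $\rho_0\ge0$. With $\sigma_0=\omega(\rho_0)$ and $r_0=\rho_0\sigma_0$,*
$$
0\le r_0-r\le|\sigma|-\sigma_0. \tag{8}
$$

*(iii) We have $\omega(\rho)>4\pi^2\rho$. As $\rho\to\infty$,*
$$
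\omega(\rho)\sim4\pi^2\rho,\qquad \kappa(\rho)\sim8\pi^2e^{-2}\rho^2e^{-2\pi\rho}.
$$
*Also $\kappa(0)=a^2-9\pi^2/4\approx0.7498$, where $a\tanh(a/2)=3\pi/2$.*

## III. Games with a Full Consensus in Finite Time

### A. Consensus from some initial profile

A strongly connected component of $G$ is *reversible* if there are numbers $\nu_i>0$ with $\nu_iw_{ij}=\nu_jw_{ji}$ for all $i\neq j$ in it. Single vertices and components of undirected networks are reversible.

**Theorem 1.** *(i) There is no nontrivial consensus if any one of the following holds:*

- *(a) no agent is stubborn, that is, $K=0$;*
- *(b) every strongly connected component is reversible;*
- *(c) $k_iT^2\ge1$ for every $i$.*

*(ii) For given weights, some duration and some common stubbornness produce a nontrivial consensus if and only if $L$ has a nonreal eigenvalue.*

*(iii) For a given graph and duration, some positive edge weights and some stubbornness parameters produce a nontrivial consensus if and only if the graph has a simple directed cycle of length at least three.*

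*(iv) For given $n\ge3$, duration $T$ and common stubbornness $k$, some weights produce a nontrivial consensus if and only if*
$$
0<kT^2\le\kappa\big(\tan(\pi/n)\big).
$$
*The directed $n$-cycle attains the upper bound.*

*Remark 1.* Both networks solved in [1] satisfy (b), so the explicit formulas there are unaffected. Part (iii) identifies the graphs to which the conclusion drawn from them extends. By (iv), the constant $1$ in (c) cannot be lowered below $\kappa(0)\approx0.7498$. Digraphs with a nonreal Laplacian eigenvalue are called essentially cyclic in [9].

*Remark 2.* If $K=kI$ with $k>0$, then $M_T$ multiplies an eigenvector of $L$ with eigenvalue $\mu$ by
$$
\frac{k}{k+\mu}+\frac{\mu}{(k+\mu)\cosh(T\sqrt{k+\mu})}.
$$
The first term is the lasting disagreement caused by stubbornness, and the second is a transient. For real $\mu>0$ both are positive. For nonreal $\mu$ the transient rotates as it decays, and it can cancel the first term.

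### B. Consensus from every initial profile

**Theorem 2.** *A game has a universal consensus if and only if both of the following hold:*

- *(a) all agents have the same stubbornness $k>0$;*
- *(b) $L$ is diagonalizable over $\mathbb C$, zero is a simple eigenvalue, and every other eigenvalue solves (5).*

*Moreover, for every $T>0$:*

*(i) Such a game with $n\ge2$ agents exists if and only if $n$ is odd.*

*(ii) If $n$ is odd and $\epsilon>0$, the graph can be chosen complete, with all weights within a factor $1+\epsilon$ of one another, so that the consensus is the average of the initial opinions.*

*(iii) If $n$ is even, or the $k_i$ are not all equal, then for $\mathbf x_0$ outside a finite union of proper subspaces there is no $t\in[0,T]$ at which all opinions coincide.*

The examples are explicit. Take a real matrix $C$ with
$$
C'=-C,\qquad C\mathbf 1=0,\qquad C^2=\mathbf 1\mathbf 1'-nI, \tag{9}
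$$
choose any $h\ge\max_{i,j}|C_{ij}|$, and put
$$
w_{ij}=\frac{\omega(h\sqrt n)}{T^2\sqrt n}\,(h+C_{ij}),\qquad k_i=\frac{\kappa(h\sqrt n)}{T^2}. \tag{10}
$$

*Remark 3.* By (ii), the assumption of equal weights in [1, Theorem 1(i)] cannot be relaxed to nearly equal weights.

*Remark 4.* Equal stubbornness is a conclusion of the theorem. Giving the agents different values of $k_i$ cannot remove the parity obstruction. For even $n\ge4$ one can still make $n-1$ agents agree from every profile, by adding to an odd example an agent to whom nobody listens.

### C. The time needed for a universal consensus

Let $\bar w=\frac1{n(n-1)}\sum_{i\ne j}w_{ij}$. A tournament with adjacency matrix $A$ is *doubly regular* if $C=A-A'$ satisfies (9). For $n\ge3$, one exists exactly when there is a skew Hadamard matrix of order $n+1$. The Paley tournaments are examples for all primes $n\equiv3\pmod4$ [10].

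**Theorem 3.** *Every game with a universal consensus satisfies*
$$
\bar w\,T^2\ \ge\ \frac{\omega(\sqrt n)}{\sqrt n}\ >\ 4\pi^2,\qquad kT^2\le\kappa(\sqrt n). \tag{11}
$$
*These bounds are sharp in the following sense.*

*(i) If a doubly regular tournament of order $n$ exists, a game on it with equal edge weights has a universal consensus, with $\bar wT^2=\omega(\sqrt n)/\sqrt n$ and $kT^2=\kappa(\sqrt n)$. In particular, the constant $4\pi^2$ cannot be increased.*

*(ii) There is an absolute constant $c$ such that, for every odd $n\ge3$, some game with a universal consensus has $\bar wT^2\le c$ and $kT^2\ge e^{-c\sqrt n}$.*

*Remark 5.* Suppose each agent distributes a total weight of at most $1$. Then (11) gives $T>2\pi\sqrt{n-1}$ on every graph, including the complete graph.

*Remark 6.* For a nontrivial consensus, the largest possible common value of $kT^2$ tends to $\kappa(0)$ as $n$ grows. For a universal consensus with $n$ odd, it is $e^{-\Theta(\sqrt n)}$.

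## IV. Some Numerical Examples

The values below are rounded from (6) and (7). The proofs do not depend on them.

The smallest example is the directed triangle, $w_{12}=w_{23}=w_{31}=w$, with
$$
wT^2\approx115.78,\qquad kT^2\approx4.599\times10^{-4}.
$$
For $T=1$, the nonzero eigenvalues of $L$ are $\mu\approx173.67\pm100.27\,\mathrm i$, and $\sqrt{k+\mu}\approx13.6787\pm3.6652\,\mathrm i$. Whatever their initial opinions, the three agents end exactly at the average.

The table lists the extremal parameters of Theorem 3 for the first Paley tournaments.

| $n$ | least $\bar wT^2$ | greatest $kT^2$ |
|---|---|---|
| 3 | 57.89 | $4.60\times10^{-4}$ |
| 7 | 50.78 | $3.57\times10^{-6}$ |
| 11 | 48.23 | $8.53\times10^{-8}$ |
| $n\to\infty$ | $4\pi^2\approx39.48$ | $\sim8\pi^2e^{-2}\,n\,e^{-2\pi\sqrt n}$ |

The simulations in [1] use ten agents, so no choice of parameters gives a universal consensus there. A nontrivial one is possible. On the directed $10$-cycle with $wT^2\approx91.0$ and $kT^2\approx0.257$, the profile $x_0^j=\frac12+\frac12\cos(\pi j/5)$ ends with every opinion equal to $\frac12$.

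## V. Conclusion

In this game, stubbornness is necessary for unequal opinions to coincide at the terminal time, and directed cycles make such agreement possible. Agreement from every initial profile requires an odd number of equally stubborn agents and a duration greater than $2\pi/\sqrt{\bar w}$.

These results concern exact agreement at a finite time, which needs tuned parameters. They do not contradict the lasting disagreement found in [1] as $T\to\infty$. We have not determined the exact extremal values in Theorem 3 when no doubly regular tournament of order $n$ exists, nor which sparse graphs support a universal consensus.

## Appendix

Replacing $(w_{ij},k_i,T,t)$ by $(T^2w_{ij},T^2k_i,1,t/T)$ preserves (2). We therefore take $T=1$ throughout and write $g=g_1$.

### A1. Proof of Proposition 1

We have
$$
f_t(z)=\frac{2\sinh\big((2-t)\sqrt z/2\big)\sinh\big(t\sqrt z/2\big)}{z\cosh\sqrt z},\qquad g_t(z)=\frac{\cosh((1-t)\sqrt z)}{f_t(z)\cosh\sqrt z},
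$$
and $f_t(0)=t(2-t)/2>0$. The stated properties of $f_t$ and $g_t$ follow.

Put $\mathbf y=\mathbf x-\mathbf x_0$. Then (2) reads $\ddot{\mathbf y}=W\mathbf y+L\mathbf x_0$, with $\mathbf y(0)=\dot{\mathbf y}(1)=0$. Since $\partial_t^2f_t=zf_t-1$, $f_0=0$ and $\partial_tf_t|_{t=1}=0$, a solution is given by
$$
M_t=I-f_t(W)L. \tag{12}
$$
The difference of two solutions has the form $\cosh((1-t)\sqrt W)\,\mathbf c$ and vanishes at $t=0$. The entire function $\cosh\sqrt z$ has only negative zeros, so $\mathbf c=0$. Substituting $I=f_t(W)(W+g_t(W))$ in (12) gives (4).

For (ii), equation (12) gives $M_t\mathbf 1=\mathbf 1$. Let $\mathbf x_0\ge0$ and $\epsilon>0$, and put $z^i(t)=x^i(t)+\epsilon t(2-t)$. Suppose the minimum of $z^i(t)$ over $i$ and $t$ is negative. At a minimizer we have $t>0$ and $\dot z^i(t)=0$, using the boundary condition if $t=1$. Hence $\ddot z^i(t)\ge0$. But at that point
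$$
\ddot z^i=\sum_jw_{ij}(z^i-z^j)+k_i(x^i-x_0^i)-2\epsilon<0,
$$
a contradiction. Letting $\epsilon\to0$ gives $\mathbf x\ge0$.

Now let $\mathbf x_0$ be the $j$-th unit vector, and suppose $x^i(t)=0$ for some $t\in(0,1]$. Then $\dot x^i(t)=0$. Also $\ddot x^i\le W_{ii}x^i$ on $[0,1]$, so
$$
0\le x^i(\tau)\le W_{ii}\int_t^\tau(\tau-s)x^i(s)\,ds\qquad(0\le\tau\le1).
$$
Gronwall's inequality gives $x^i\equiv0$. By (2), $x^l\equiv0$ whenever $w_{il}>0$, and hence for every $l$ reachable from $i$. As $x^j(0)=1$, agent $j$ is neither $i$ nor reachable from $i$.

Conversely, for such a pair $(M_t)_{ij}=0$ by (12), because $f_t(W)$ is a polynomial in $W$. ∎

### A2. Proof of Lemma 1

*The roots of (5).* Let $k>0$ and $k+\mu=s^2$, where $s=a+\mathrm ib$ with $a,b>0$. Equation (5) says $s^2=-2k\sinh^2(s/2)$, that is,
$$
\left(\frac a{\cosh(a/2)},\ \frac b{\sinh(a/2)}\right)=\pm\sqrt{2k}\,\big(-\sin(b/2),\ \cos(b/2)\big).
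$$
Comparing directions and lengths, this is equivalent to (6) together with
$$
2k=\frac{a^2}{\cosh^2(a/2)}+\frac{b^2}{\sinh^2(a/2)}. \tag{13}
$$
Here $b$ need not lie in $(\pi,2\pi)$, but (6) forces $\sin b<0$. So either $\pi<b<2\pi$ or $b>3\pi$.

*Monotonicity and part (i).* On $(\pi,2\pi)$, the right side of (6) has logarithmic derivative $1/b+1/\sin b<0$, and it decreases from $\infty$ to $0$. Thus (6) defines a smooth function $b(a)$, and
$$
-\frac ab\,\frac{db}{da}=\frac{1+a/\sinh a}{b/|\sin b|-1}\in\Big(0,\frac2{\pi-1}\Big)\subset(0,1).
$$
So $b$ decreases and $\omega=2ab$ increases.

For $a\ge\pi$ we have $a\tanh(a/2)>2$, so $a/\cosh(a/2)$ decreases. Both terms of $\kappa$ therefore decrease to $0$. It follows that
$$
\rho=\frac12\Big(\frac ab-\frac ba\Big)-\frac\kappa\omega
$$
increases strictly to $\infty$. It is negative at $a=\pi$. Part (i) follows from (6), (13) and complex conjugation.

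*Part (ii).* Equation (5) has no real root $\mu\ge0$, so we may assume $\sigma>0$. Write $k+\mu=s^2$ as above. Then $r=a^2-b^2-k\ge0$ and $\sigma=2ab$, so $a>b>\pi$. The zero is simple, because at $z=s^2$
$$
\frac1g\frac{dg}{dz}=\frac{2-s\coth(s/2)}{2s^2},\qquad |s\coth(s/2)|\ge a\tanh(a/2)>2.
$$

If $b<2\pi$, the root lies on the branch (7), and (8) holds with $r=r_0$ and $\sigma=\sigma_0$.

Suppose instead that $b>3\pi$. By (13),
$$
k<\frac{a^2}{\sinh^2(a/2)}<\frac{9\pi^2}{\sinh^2(3\pi/2)}<1.
$$
On the branch (7), the value of $\kappa$ at the parameter $\pi$ exceeds $\pi^2/\cosh^2(\pi/2)>1$. Its value at the parameter $a$ is less than $k$, since $b(a)<b$. So $\kappa=k$ at some parameter $a_0\in(\pi,a)$. Put
$$
b_0=b(a_0),\qquad r_0=a_0^2-b_0^2-k,\qquad \sigma_0=2a_0b_0.
$$
Define $\beta(\alpha)=2k\sinh^2(\alpha/2)-\alpha^2\tau^2$, where $\tau=\tanh(\alpha/2)$. By (13), $\beta(a_0)=b_0^2>\pi^2$ and $\beta(a)=b^2$. Whenever $\alpha\ge\pi$ and $\beta\ge\pi^2$, we have $\tau^3>3/4$ and
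$$
\frac{d\beta}{d\alpha}=\frac\beta\tau+\alpha^2\tau^3-2\alpha\tau^2>\pi^2+\frac34\alpha^2-2\alpha\ge(\sqrt3\,\pi-2)\alpha>2\alpha.
$$
Hence $\beta$ stays above $\pi^2$ on $[a_0,a]$, and $b^2-b_0^2>a^2-a_0^2>0$. Therefore
$$
0<r_0-r<b^2-b_0^2<2a(b-b_0)<\sigma-\sigma_0.
$$
In particular $\rho_0=r_0/\sigma_0>0$, and (8) holds.

*Part (iii).* On the branch, $\mu=-k\cosh s$ gives $\rho=\coth a\cot b$. Write $b=\pi+2\theta$. Then
$$
\cot2\theta=\rho\tanh a,\qquad a\tanh(a/2)=b\cot\theta=b\Big(\cot2\theta+\sqrt{1+\cot^22\theta}\Big).
$$
At $\rho=0$ we get $b=3\pi/2$ and the stated value of $\kappa(0)$. In general $a\tanh(a/2)>2b\rho\tanh a$. So $a>2\pi\rho$ and $\omega=2ab>4\pi^2\rho$.

As $\rho\to\infty$, both hyperbolic tangents are $1-O(e^{-2\pi\rho})$. Thus
$$
b=\pi+\rho^{-1}+O(\rho^{-3}),\qquad a=2\pi\rho+2+O(\rho^{-1}).
$$
Substituting in $\omega=2ab$ and $\kappa\sim2a^2e^{-a}$ completes the proof. ∎

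### A3. Proof of Theorem 1

*Part (i).* In case (a), $g(L)$ is invertible by Proposition 1(i).

For (b) and (c), order the strongly connected components so that $W$ is block triangular. Then $K+g(W)$ is block triangular, with diagonal blocks $K_S+g(W_S)$. Here $K_S$ and $W_S$ are the principal submatrices on a component $S$. We show that each block is invertible.

In case (b), conjugation by $\operatorname{diag}[\sqrt{\nu_i}]$ makes $W_S$ symmetric and fixes $K_S$. The eigenvalues of $W_S$ are then real and nonnegative, and $g$ is positive on them. So $K_S+g(W_S)$ is similar to a positive definite matrix.

In case (c), let $L^S$ be the Laplacian of the subgraph induced on $S$, and choose $\nu>0$ with $\nu'L^S=0$. In the inner product with weights $\nu_i$,
$$
\operatorname{Re}\langle\mathbf x,L^S\mathbf x\rangle=\frac12\sum_{i,j\in S}\nu_iw_{ij}|x^i-x^j|^2\ge0.
$$
The matrix $A=W_S$ is $L^S$ plus a diagonal matrix with entries at least $1$. Thus $A+A^*$ is positive definite, where the adjoint refers to this inner product.

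We use the Poisson-kernel form of von Neumann's inequality [11]. The function $g$ is holomorphic on the closed right half-plane and decays there faster than every power of $|z|$. Cauchy's theorem gives
$$
g(A)=\frac1{2\pi}\int_{\mathbb R}g(\mathrm iy)P(y)\,dy,\qquad P(y)=(A-\mathrm iyI)^{-1}+(A^*+\mathrm iyI)^{-1},
$$
where the second resolvent contributes zero. The matrix
$$
P(y)=(A^*+\mathrm iyI)^{-1}(A+A^*)(A-\mathrm iyI)^{-1}
$$
is positive definite, and $\int P(y)\,dy=2\pi I$. Hence
$$
\operatorname{Re}\langle\mathbf x,g(A)\mathbf x\rangle\ge\|\mathbf x\|^2\inf_y\operatorname{Re}g(\mathrm iy).
$$

We have $g(0)=2$, and for $y=\pm2a^2$ with $a>0$,
$$
\operatorname{Re}g(\mathrm iy)=\frac{2a^2\sinh a\,\sin a}{(\cosh a-\cos a)^2}.
$$
This is nonnegative for $a\le\pi$. For $a\ge\pi$ we use three estimates:
$$
\frac{\sinh a}{(\cosh a-\cos a)^2}\le2.08\,e^{-a},\qquad a^2\le16e^{a/2-2},\qquad e^{-a/2}|\sin a|\le0.52\,e^{-\pi/2}.
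$$
In the first, the left side is at most $1/\cosh a$ on $[\pi,3\pi/2]$, and at most $2e^{-a}(1+e^{-a})/(1-e^{-a})^3$ beyond that interval. The second follows from $a/4\le e^{a/4-1}$. In the third, the left side is largest at $a=\pi+\arctan2$. Together they give
$$
\operatorname{Re}g(\mathrm iy)\ge-2\cdot2.08\cdot16\cdot0.52\,e^{-2-\pi/2}>-0.98.
$$
Since $K_S\ge I$, the block $K_S+g(W_S)$ has positive definite Hermitian part and is invertible.

*Part (ii).* If all eigenvalues $\mu$ of $L$ are real, then all the numbers $k+g_T(k+\mu)$ are positive, for every $k$ and $T$.

Otherwise let $r+\mathrm i\sigma$ be an eigenvalue with $\sigma>0$, and put $\rho=r/\sigma\ge0$. Undoing the time scaling, choose $T^2=\omega(\rho)/\sigma$ and $k=\kappa(\rho)/T^2$. Then (5) holds by Lemma 1(i).

*Part (iii).* Suppose there is no simple directed cycle of length at least three. Every edge inside a strongly connected component lies on a simple cycle, so its reverse is also an edge. Each component is therefore a tree with edges in both directions. Such a component is reversible, because the ratios $\nu_j/\nu_i=w_{ij}/w_{ji}$ can be assigned along the tree. Now apply (i)(b).

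Conversely, give weight $1$ to the edges of a cycle of length $\ell\ge3$ and weight $\epsilon$ to all other edges. At $\epsilon=0$, the Laplacian has the nonreal eigenvalue $1-e^{2\pi\mathrm i/\ell}$. It still has a nonreal eigenvalue for small $\epsilon>0$. Apply (ii), and rescale the parameters to the given duration.

*Part (iv).* We use the Dmitriev–Dynkin bound in the form of [8, Theorem 5]: every nonzero eigenvalue of the Laplacian of a nonnegatively weighted digraph on $n$ vertices satisfies $|\arg\mu|\le\pi/2-\pi/n$.

Suppose there is a nontrivial consensus. Then $k>0$ by (i)(a), and some eigenvalue $r+\mathrm i\sigma$ solves (5). By Lemma 1(ii), $k=\kappa(\rho_0)$ with
$$
\rho_0=r_0/\sigma_0\ge r/|\sigma|\ge\tan(\pi/n).
$$
Since $\kappa$ decreases, this proves necessity.

For sufficiency, write $k=\kappa(\rho)$ with $\rho\ge\tan(\pi/n)$. Give the edges of the directed $n$-cycle the weight $w=\omega(\rho)/\sin(2\pi/n)$. Add $\delta=\omega(\rho)(\rho-\tan(\pi/n))/n$ to the weight of every ordered pair. The Laplacian then has the eigenvalue
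$$
w(1-e^{-2\pi\mathrm i/n})+n\delta=\omega(\rho)(\rho+\mathrm i),
$$
which solves (5). At the upper bound for $k$ we have $\delta=0$. ∎

### A4. Proof of Theorem 2

The main step holds at any time $t\in(0,1]$.

**Claim.** *If $M_t$ has rank one, then the $k_i$ are equal and positive, and $n$ is odd.*

We show that if the $k_i$ took several values, averaging over agents of equal stubbornness would produce a symmetrizable system, which cannot have rank one.

*Step 1: a commutator identity.* Since $M_t\mathbf 1=\mathbf 1$, we have $M_t=\mathbf 1v'$ for some $v$. By Proposition 1(ii), $v_j=(M_t)_{jj}>0$. All entries of $M_t$ are thus positive, and $G$ is strongly connected. By (4),
$$
K+g_t(W)=uv',\qquad u=f_t(W)^{-1}\mathbf 1\in\mathbb R^n.
$$
As $W$ commutes with $g_t(W)$,
$$
WK-KW=(Wu)v'-u(v'W).
$$
Define $c_j=(v'W)_j/v_j$. The diagonal entries of this identity give $(Wu)_i=c_iu_i$. The other entries then give
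$$
w_{ij}(k_i-k_j)=u_iv_j(c_i-c_j),\qquad i\ne j. \tag{14}
$$

*Step 2: classes of equal stubbornness.* Partition $N$ into classes $N_1,\dots,N_m$ on which $k_i$ takes the distinct values $k_{(1)},\dots,k_{(m)}$. Suppose $m\ge2$.

By strong connectivity, each class contains an agent $i$ with an edge leaving the class. Equation (14) for that edge shows that $u_i\ne0$. Applying (14) to this $i$ and to any other $j$ in its class gives $c_j=c_i$. So $c_j$ has a constant value $c_{(p)}$ on $N_p$. For $p\ne q$, (14) becomes
$$
w_{ij}=u_iv_js_{pq}\quad(i\in N_p,\ j\in N_q),\qquad s_{pq}=\frac{c_{(p)}-c_{(q)}}{k_{(p)}-k_{(q)}}=s_{qp}.
$$
Put $U_p=\sum_{i\in N_p}u_iv_i$. Then
$$
\sum_{i\in N_p}v_iw_{ij}=U_ps_{pq}v_j\qquad(j\in N_q,\ q\ne p). \tag{15}
$$
Hence $U_ps_{pq}\ge0$, with strict inequality if some edge goes from $N_p$ to $N_q$. Every class has an outgoing edge, so every $U_p$ is nonzero.

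If an edge goes from $N_p$ to $N_q$, then $U_ps_{pq}>0$ and $U_qs_{pq}\ge0$. So $U_p$ and $U_q$ have the same sign. By connectivity, all the $U_p$ have the same sign.

*Step 3: the averaged system.* Let $R$ be the $m\times n$ matrix with $R_{pj}=v_j$ for $j\in N_p$ and zeros elsewhere. It has rank $m$.

For $j\in N_q$ and $p\ne q$, (15) gives $(RW)_{pj}=-U_ps_{pq}v_j$. Also $\sum_p(RW)_{pj}=(v'W)_j=c_{(q)}v_j$. Therefore $RW=\widetilde WR$, where
$$
\widetilde W_{pq}=-U_ps_{pq}\quad(p\ne q),\qquad \widetilde W_{qq}=c_{(q)}+\sum_{p\ne q}U_ps_{pq}.
$$
Likewise $RK=\widetilde KR$, with $\widetilde K=\operatorname{diag}[k_{(1)},\dots,k_{(m)}]$.

Since $R$ is onto, the minimal polynomial of $\widetilde W$ divides that of $W$, and $Rg_t(W)=g_t(\widetilde W)R$. Consequently
$$
\big(\widetilde K+g_t(\widetilde W)\big)R=Ruv',
$$
and $\widetilde K+g_t(\widetilde W)$ has rank at most one.

Let $D=\operatorname{diag}[|U_1|,\dots,|U_m|]$. Because the $U_p$ have a common sign, $D^{-1/2}\widetilde WD^{1/2}$ is symmetric. Its eigenvalues are real eigenvalues of $W$, so they are nonnegative and $g_t$ is positive on them. Thus $\widetilde K+g_t(\widetilde W)$ is similar to a positive definite matrix and has rank $m\ge2$. This contradiction shows that $K=kI$.

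*Step 4: parity.* If $k=0$, then $K+g_t(W)=g_t(L)$ is invertible, contrary to $n\ge2$. So $k>0$.

Each real eigenvalue $\mu$ of $L$ gives a positive eigenvalue $k+g_t(k+\mu)$ of the rank-one matrix $uv'$. Counting algebraic multiplicities, $L$ therefore has at most one real eigenvalue. It has the eigenvalue $0$, and its nonreal eigenvalues come in conjugate pairs. So $n$ is odd, and the claim is proved.

*The characterization.* By the claim, (a) is necessary. Assume (a), and put $\varphi(\mu)=k+g(k+\mu)$, so that $K+g(W)=\varphi(L)$.

A Jordan block of $L$ of size $\ell$ with eigenvalue $\mu$ contributes $\ell$ to the rank of $\varphi(L)$ if $\varphi(\mu)\ne0$. It contributes $\ell-1$ if $\varphi(\mu)=0$, since the zero is simple by Lemma 1(ii). As $\varphi(0)>0$, the rank is one exactly when (b) holds.

*Parts (i) and (ii).* The claim excludes even $n$. For odd $n$, choose any signs $\varepsilon_l=\pm1$ and put
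$$
C_{ij}=\frac2{\sqrt n}\sum_{l=1}^{(n-1)/2}\varepsilon_l\sin\frac{2\pi l(j-i)}n. \tag{16}
$$
This skew-symmetric circulant has eigenvalue $0$ on $\mathbf 1$ and eigenvalues $\pm\mathrm i\sqrt n$ on the other Fourier vectors. So it satisfies (9).

For any $C$ satisfying (9), the weights (10) are nonnegative. With $\rho=h\sqrt n$, their Laplacian is
$$
L=\frac{\omega(\rho)}{\sqrt n}\big(h(nI-\mathbf 1\mathbf 1')-C\big).
$$
This matrix is normal, and its eigenvalues on $\mathbf 1^\perp$ are $\omega(\rho)(\rho\pm\mathrm i)$. They solve (5) by Lemma 1(i). So $M_1$ vanishes on $\mathbf 1^\perp$, and $M_1=\frac1n\mathbf 1\mathbf 1'$. For fixed $C$, the ratio of the largest weight to the smallest tends to $1$ as $h\to\infty$.

*Part (iii).* By (12), $\det M_t$ is an entire function of $t$ that equals $1$ at $t=0$. It has finitely many zeros in $[0,1]$. At every other time, only constant initial profiles give equal opinions. At each zero, the claim shows that $\{\mathbf x_0:M_t\mathbf x_0\in\mathbb R\mathbf 1\}$ is a proper subspace. ∎

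### A5. Proof of Theorem 3

By Theorem 2, the $n-1$ nonzero eigenvalues $r_j+\mathrm i\sigma_j$ of $L$ solve (5) with the same $k$. So Lemma 1(ii) applies to all of them with the same $\rho_0$, $r_0$ and $\sigma_0$. Let $\bar r$ be the mean of the $r_j$. Since $\operatorname{tr}L=n(n-1)\bar w$, we have $\bar r=n\bar w$.

We use the second-moment trace inequality of Johnson, Loewy and London [12], [13]. For a Laplacian it reads
$$
\operatorname{tr}L^2=\sum_iL_{ii}^2+\sum_{i\ne j}w_{ij}w_{ji}\ge\frac{(\operatorname{tr}L)^2}n.
$$
In terms of the eigenvalues, this is
$$
\sum_j\sigma_j^2\le\sum_j(r_j-\bar r)^2+\frac{n-1}n\,\bar r^2. \tag{17}
$$
On the other hand, (8) gives $\sigma_j^2\ge\sigma_0^2+(r_0-r_j)^2$. The mean minimizes the sum of squared deviations, so
$$
\sum_j\sigma_j^2\ge(n-1)\sigma_0^2+\sum_j(r_j-\bar r)^2. \tag{18}
$$
Together, (17) and (18) give $\bar r\ge\sqrt n\,\sigma_0$. By (8) we also have $r_0\ge\bar r$, so $\rho_0\ge\sqrt n$. Lemma 1 now yields
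$$
k=\kappa(\rho_0)\le\kappa(\sqrt n),\qquad \bar w=\frac{\bar r}n\ge\frac{\omega(\rho_0)}{\sqrt n}\ge\frac{\omega(\sqrt n)}{\sqrt n}>4\pi^2.
$$
This proves (11).

For sharpness, note that the game (10) has
$$
\bar w=\frac{h\,\omega(h\sqrt n)}{\sqrt n},\qquad k=\kappa(h\sqrt n).
$$

*Part (i).* For a doubly regular tournament, take $C=A-A'$ and $h=1$. Each edge then has weight $2\omega(\sqrt n)/\sqrt n$, every other ordered pair has weight zero, and both bounds are attained. There are infinitely many primes $n\equiv3\pmod4$, and $\omega(\sqrt n)/\sqrt n\to4\pi^2$ by Lemma 1(iii).

*Part (ii).* Use the Rudin–Shapiro signs in (16). By [14, Theorem I], they satisfy
$$
\Big|\sum_{l=1}^m\varepsilon_le^{\mathrm il\theta}\Big|\le5\sqrt m
$$
for all $m$ and all real $\theta$. Thus $|C_{ij}|\le5\sqrt2<8$, and we may take $h=8$ for every odd $n$. Lemma 1(iii) gives the stated bounds. ∎
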